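\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eq}{\mathbf{e}_q}

\title{Optimal Periodic Double-Barrier Strategies with Endogenous Selling Opportunities for L\'evy Processes with a Non-Increasing Upward Jump Density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.} We consider the two-sided control of a L\'evy process under a convex running cost. The process may be raised at any time, but it may be lowered only when an offer arrives. Offers arrive at a bounded rate that depends on the current level and on a costly search effort, and each offer carries a random fixed charge. The value function need not be convex. Under continuity, growth and moment conditions, we prove that a double-barrier strategy is optimal if the rate is non-increasing in the level and the upward jumps have a non-increasing L\'evy density. Neither monotonicity condition can be weakened if the conclusion is to hold for all the remaining data. This extends a theorem of Yamazaki and Zhang, who treated spectrally negative processes with a constant rate and no charges. In the spectrally negative case we determine the barriers through scale functions, and show that they lie on a curve that does not depend on how the offers are generated.

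\section{Introduction}
This paper concerns a controller who regulates a randomly moving quantity, say an inventory, by buying and selling. The aim is to minimize the expected net present value (NPV) of a convex running cost together with the costs of trading. A purchase can be made at any moment, whereas a sale has to wait for a buyer.

Yamazaki and Zhang \cite[Theorem 4.7]{YZ} solved this problem when the inventory is a spectrally negative L\'evy process, buyers arrive according to an independent Poisson process, and trading costs are proportional. They proved that it is optimal to reflect the process at a lower barrier $a^*$, and to sell down to an upper barrier $b^*$ whenever a buyer finds it above $b^*$. Their theorem is the periodic counterpart of the result of Baurdoux and Yamazaki \cite{BY} on continuous control.

In that model the controller has no influence on the arrivals and meets every buyer on the same terms. We remove both restrictions. The arrival rate may depend on the current level, as when a large surplus is harder to place, and on a search effort for which the controller pays. Each buyer quotes a random fixed charge. We also allow jumps in both directions. Our results, which hold under the continuity, growth and moment conditions of Section \ref{sec:problem}, are as follows.

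Suppose that the rate is bounded and non-increasing in the level, and that the L\'evy measure has a non-increasing density on $(0,\infty)$. Then two constant barriers still describe an optimal strategy (Theorem \ref{thm:main}). The process is reflected at $a^*$, every sale brings it to $b^*$, and an offer is accepted when the level exceeds a threshold that is non-decreasing in the quoted charge. No shape condition is placed on the downward jumps, on the search cost or on the law of the charge. In particular, every process and every running cost of \cite{YZ} is covered. Both monotonicity conditions are sharp. For each integrable L\'evy process that violates the condition on the jumps, and for each level-dependent rate that violates the condition on the rate, there are data for which no lower barrier is optimal (Theorems \ref{thm:jumps} and \ref{thm:rate}).

Control at Poisson times goes back to Wang \cite{Wang}. Two-sided versions for diffusions are solved in \cite{Saarinen,FLRS}. For processes with two-sided jumps, Noba and Yamazaki \cite{NY} treat one-sided Poissonian control, and \cite{MNP,Noba} treat periodic dividends with capital injections. In these papers the opportunities are exogenous and carry no fixed charge. A constant charge at a constant rate is studied for dividend problems in \cite{ALW,MFP}, where there is no free lower barrier. State-dependent rates and costly effort were studied for the optimal stopping of diffusions by Hobson \cite{Hobson} and by Hobson and Zeng \cite{HZ}. Random fixed costs come from Caballero and Engel \cite{CE}. Alvarez, Lippi and Oskolkov \cite{ALO} analyze them, as well as a costly choice of the rate, in a Brownian price-setting model; the nonlinear term \eqref{eq:H} below is of the kind that appears there. That fixed costs can destroy the simple form of a two-sided policy is known in discrete time from Neave \cite{Neave}.

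The verification in \cite{YZ} rests on the convexity of the value function, which can fail here (Remark \ref{rem:nonconvex}). Scale functions are not available either when there are upward jumps. We proceed as follows.
\begin{enumerate}
\item We solve the dynamic programming equation on a lattice, in the spirit of the Markov chain approximations of Kushner and Dupuis \cite{KD}.
\item We show that the marginal value, truncated at the unit cost of selling, is non-decreasing (Lemma \ref{lem:shape}). This is the main step. It compares the equation at one point with its average over a suitably chosen block of points to the left.
\item We pass to the limit to obtain candidate barriers, and verify their optimality without using smooth fit.
\item For spectrally negative processes, we identify $a^*$ from a Volterra equation and show that $b^*=\beta(a^*)$, where the function $\beta$ involves neither the rate, the search cost nor the charges (Theorem \ref{thm:SN}).
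\end{enumerate}

Section \ref{sec:problem} states the problem. Section \ref{sec:barrier} constructs the candidate strategy, and Section \ref{sec:verification} proves that it is optimal. Section \ref{sec:SN} treats the spectrally negative case. Appendix \ref{app:sharp} shows that the monotonicity assumptions are necessary, and Appendix \ref{app:proofs} contains three technical proofs.

Throughout, $\eq$ is an independent exponential time with rate $q$. The letter $M$ denotes a finite constant that may change from line to line and never depends on the mesh of the lattice.

\section{Problem formulation}\label{sec:problem}
Let $X=(X(t);t\ge0)$ be a real L\'evy process with $X(0)=0$ and generator
\[
\cL\varphi(x)=\gamma\varphi'(x)+\frac{\sigma^2}{2}\varphi''(x)+\int_{\R\setminus\{0\}}\big(\varphi(x+z)-\varphi(x)-z\varphi'(x)1_{\{|z|<1\}}\big)\mu(\diff z).
\]
Compound Poisson processes and processes with monotone paths are allowed.

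The \emph{selling mechanism} consists of the following objects:
\begin{itemize}
\item a compact set $A\subset[0,\infty)$ of effort levels, with $0\in A$;
\item a continuous search cost $c:A\to[0,\infty)$, with $c(0)=0$;
\item a uniformly continuous rate $r:\R\times A\to[0,\bar r]$, where $0<\bar r<\infty$;
\item a random fixed charge $K$ with values in $[0,\infty)$.
\end{itemize}
Offers are generated by thinning. Let $T(1)<T(2)<\cdots$ be the arrival times of a Poisson process with rate $\bar r$. Let $\xi_1,\xi_2,\dots$ be uniform on $(0,1)$, and let $K_1,K_2,\dots$ be copies of $K$. The process $X$, the Poisson process and all these variables are independent. The mark $(\xi_i,K_i)$ is revealed at time $T(i)$, and $\mathbb F=(\mathcal F(t);t\ge0)$ is the usual augmentation of the filtration generated by $X$ and the marked arrivals.

Fix an initial level $x$. A \emph{strategy} $\pi$ consists of a non-decreasing c\`adl\`ag adapted process $R$ with $R(0-)=0$, a predictable $A$-valued effort process $\alpha$, and $\mathcal F(T(i))$-measurable sales $\nu_i\ge0$. The controlled process is
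\[
Y(t)\coloneqq x+X(t)+R(t)-L(t),\qquad L(t)\coloneqq\sum_{i\ge1}\nu_i1_{\{T(i)\le t\}}.
\]
We require that $\nu_i=0$ outside the event
\[
O_i\coloneqq\big\{\bar r\xi_i\le r\big(Y(T(i)-),\alpha(T(i))\big)\big\},
\]
on which we say that an \emph{offer} is made at $T(i)$. Offers thus arrive with intensity $r(Y(t-),\alpha(t))$.

Let $q>0$ be the discount rate and $f:\R\to\R$ the running cost. The unit costs $C_U,C_D\in\R$ of buying and selling satisfy
\[
C\coloneqq C_U+C_D>0.
\]
A strategy is \emph{admissible} if $\E\int_0^\infty e^{-qt}|f(Y(t))|\,\diff t$ and $\E\int_{[0,\infty)}e^{-qt}(\diff R(t)+\diff L(t))$ are finite. Its NPV of costs is
\begin{multline*}
v^\pi(x)\coloneqq\E\bigg[\int_0^\infty e^{-qt}\big(f(Y(t))+c(\alpha(t))\big)\diff t+C_U\int_{[0,\infty)}e^{-qt}\diff R(t)\\
+\sum_{i\ge1}e^{-qT(i)}(C_D\nu_i+K_i)1_{\{\nu_i>0\}}\bigg].
\end{multline*}
The value function $v(x)$ is the infimum of $v^\pi(x)$ over admissible strategies.

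The following assumptions are in force everywhere except in Appendix \ref{app:sharp}.

\begin{assumption}\label{asm:f}
The function $f$ is convex, $|f(x)|\le M(1+|x|^p)$ for some $p\ge1$, and $f'(-\infty)<-qC_U$ and $f'(\infty)>qC_D$.
\end{assumption}

\begin{assumption}\label{asm:X}
{\rm(1)} For the same $p$, $\int_{\{|z|\ge1\}}|z|^p\mu(\diff z)<\infty$.

{\rm(2)} The restriction of $\mu$ to $(0,\infty)$ has a non-increasing density, which may be zero.
\end{assumption}

\begin{assumption}\label{asm:r}
For every $\alpha\in A$, the function $x\mapsto r(x,\alpha)$ is non-increasing.
\end{assumption}

\begin{remark}\label{rem:YZ}
The problem of \cite{YZ} is the case $\mu(0,\infty)=0$, $A=\{0\}$, $r\equiv\bar r$, $K=0$. The hypotheses made there imply ours; see \cite[Remark 2.1]{YZ}. We do not need the exponential moment or the regular variation of $f$ assumed in that paper.
\end{remark}

\section{Periodic-classical barrier strategies}\label{sec:barrier}
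For $a\in[-\infty,\infty)$, let
\[
U^a_x(t)\coloneqq x+X(t)+\sup_{s\le t}\big(a-x-X(s)\big)^+,\quad t\ge0,
\]
be the process started from $x$ and reflected at $a$. It satisfies
\begin{equation}\label{eq:Ubound}
|U^a_x(t)-x\vee a|\le2\sup_{s\le t}|X(s)|.
\end{equation}

A \emph{periodic-classical barrier strategy} is specified by real barriers $a\le b$, a Borel effort rule $\hat\alpha:\R\to A$, and a non-decreasing threshold function $B:[0,\infty)\to[b,\infty)$ with $B(0)=b$. Between the times $T(i)$, the process is reflected at $a$ and the effort is $\hat\alpha(Y(t-))$. An offer at $T(i)$ is accepted if $Y(T(i)-)>B(K_i)$, and then the process is lowered to $b$. In the setting of Remark \ref{rem:YZ}, this is the strategy $\pi_{a,b}$ of \cite{YZ}.

\subsection{Reduction to non-negative costs}
As in \cite{BY,YZ}, put $\tilde f(x)\coloneqq f(x)+qC_Ux$. By Assumption \ref{asm:f}, the function $F\coloneqq\tilde f-\min\tilde f$ is well defined, convex and non-negative, with
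\begin{equation}\label{eq:Fslopes}
F'(-\infty)<0\quad\text{and}\quad F'(\infty)>qC.
\end{equation}
For any strategy, define
\begin{equation}\label{eq:J}
J^\pi(x)\coloneqq\E\bigg[\int_0^\infty e^{-qt}\big(F(Y(t))+c(\alpha(t))\big)\diff t+\sum_{i\ge1}e^{-qT(i)}(C\nu_i+K_i)1_{\{\nu_i>0\}}\bigg].
\end{equation}
If $\pi$ is admissible, Fubini's theorem gives
\[
q\E\int_0^\infty e^{-qt}Y(t)\,\diff t=x+\frac{\E X(1)}{q}+\E\int_{[0,\infty)}e^{-qt}(\diff R(t)-\diff L(t)),
\]
and therefore
\begin{equation}\label{eq:reduction}
v^\pi(x)=J^\pi(x)-C_Ux+\frac{\min\tilde f-C_U\E X(1)}{q}.
\end{equation}
It suffices to minimize $J^\pi$, in which purchases are free.

For a function $w$, let
\[
\cM w(x)\coloneqq\inf_{l\ge0}\{Cl+w(x-l)\},\qquad\cD w\coloneqq w-\cM w\ge0.
\]
Thus $\cD w$ is the gain from the best sale before the charge is paid. If $w\ge0$, then $\cD w\le w$ and the infimum may be restricted to $l\le w(x)/C$. In particular, $\cD w$ is continuous when $w$ is continuous and non-negative.

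The selling mechanism enters through the function
\begin{equation}\label{eq:H}
H(x,d)\coloneqq\max_{\alpha\in A}\{r(x,\alpha)G(d)-c(\alpha)\},\qquad G(d)\coloneqq\E(d-K)^+,\quad d\ge0.
\end{equation}
It is continuous, and $H(x,0)=0$. Let $\omega$ be the modulus of continuity of $r$ in its first argument. For $0\le d\le d'$ and $k\ge0$, we have
\begin{equation}\label{eq:Hprop}
0\le H(x,d')-H(x,d)\le\bar r(d'-d),\qquad0\le H(x,d)-H(x+k,d)\le\omega(k)d.
\end{equation}
Formally, the dynamic programming equation is
\[
\min\big\{(\cL-q)w+F-H(\cdot,\cD w),\ w'\big\}=0.
\]
We solve it on a lattice, where no question of smoothness arises.

\subsection{A lattice problem}
Let $h$ range over $\{1/2,1/3,\dots\}$. The following lemma is proved in Appendix \ref{app:approx}.

\begin{lemma}\label{lem:approx}
There are compound Poisson processes $X_h$ on $h\Z$, with jump rates $\mu_h(z)$, $z\in h\Z\setminus\{0\}$, such that:
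\begin{itemize}
\item[(1)] $\mu_h(h)\ge\mu_h(2h)\ge\cdots$;
\item[(2)] $X_h$ converges in law to $X$ in the Skorokhod space as $h\to0$;
\item[(3)] the variables $\sup_{s\le\tau}|X_h(s)|^p$ are uniformly integrable, both for a fixed time $\tau$ and for $\tau=\eq$.
\end{itemize}
\end{lemma}

Write $\lambda_h\coloneqq\sum_z\mu_h(z)$ and, for $\varphi:h\Z\to\R$,
\[
\cL_h\varphi(x)\coloneqq\sum_z\mu_h(z)\big(\varphi(x+z)-\varphi(x)\big),\qquad\nabla\varphi(x)\coloneqq\frac{\varphi(x+h)-\varphi(x)}{h}.
\]
Define $\cM_h$ and $\cD_h$ as $\cM$ and $\cD$, with $l$ restricted to $h\Z$. In this subsection and the next, all points and intervals belong to $h\Z$.

\begin{lemma}\label{lem:lattice}
There is a non-decreasing function $w_h:h\Z\to[0,\infty)$, with $w_h(x)\le M(1+|x|^p)$ and $w_h(\infty)=\infty$, such that
\[
N_h\coloneqq(\cL_h-q)w_h+F-H(\cdot,\cD_hw_h)
\]
is non-negative and vanishes at every $x$ with $\nabla w_h(x)>0$.
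\end{lemma}

\begin{proof}
Let $V(x)\coloneqq q^{-1}\E F(x+X_h(\eq))$. Then $(q-\cL_h)V=F$ and $V(x)\le M(1+|x|^p)$. Put $\Lambda\coloneqq q+\lambda_h+\bar r$ and, for $0\le\varphi\le V$,
\[
\mathcal S\varphi(y)\coloneqq\frac1\Lambda\Big[F(y)+\sum_z\mu_h(z)\varphi(y+z)+\bar r\varphi(y)-H(y,\cD_h\varphi(y))\Big].
\]
If $\varphi\le\tilde\varphi$, then $\cD_h\tilde\varphi-\cD_h\varphi\le\tilde\varphi-\varphi$. By \eqref{eq:Hprop}, $\mathcal S$ therefore preserves order. Also $\mathcal S0=F/\Lambda$ and $\mathcal SV\le V$.

Hence the functions $\varphi_0\coloneqq0$ and $\varphi_{n+1}(x)\coloneqq\min_{y\ge x}\mathcal S\varphi_n(y)$ increase to some $w_h\le V$, and $\mathcal S\varphi_n$ increases to $\mathcal Sw_h$. Each minimum may be restricted to the finite set $\{y\ge x:F(y)\le\Lambda V(x)\}$. It follows that
\[
w_h(x)=\min_{y\ge x}\mathcal Sw_h(y)=\min\{\mathcal Sw_h(x),\,w_h(x+h)\}.
\]
All the claims follow, because $\mathcal Sw_h=w_h+N_h/\Lambda$ and $\mathcal Sw_h\ge F/\Lambda$.
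\end{proof}

\subsection{Shape of the lattice solution}
The next lemma takes the place of convexity.

\begin{lemma}\label{lem:shape}
The function $(\nabla w_h)\wedge C$ is non-decreasing.
\end{lemma}

\begin{proof}
Write $u=\nabla w_h\ge0$, $D=\cD_hw_h$ and $N=N_h$. Since $\cM_hw_h(x+h)=\min\{w_h(x+h),\cM_hw_h(x)+Ch\}$, we have
\begin{equation}\label{eq:Drec}
D(x+h)=\big(D(x)+h(u(x)-C)\big)^+.
\end{equation}
Taking differences in the definition of $N$ gives
\begin{equation}\label{eq:diff}
(\cL_h-q)u+\nabla F=\nabla\big[N+H(\cdot,D)\big].
\end{equation}
Since $w_h\ge0$, we also have
\begin{equation}\label{eq:summable}
\sum_{y\le x}u(y)<\infty\quad\text{for every }x.
\end{equation}
Define
\[
\bar u(x)\coloneqq C\wedge\sup_{y\le x}u(y),\qquad\delta\coloneqq\sup_x\big(\bar u(x)-u(x)\big)\le C.
\]
If $\delta\le0$, then $u\wedge C=\bar u$, which is non-decreasing. Suppose that $\delta>0$, and fix $\varepsilon\in(0,\delta)$.

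(i) \emph{A point where $u$ is low.} Choose $x_0$ with $\bar u(x_0)-u(x_0)>\delta-\varepsilon$. If $u(x_0+h)=0$, then $x_0+h$ has the same property. Since $w_h(\infty)=\infty$, we may thus assume that $u(x_0+h)>0$. Then $N(x_0+h)=0\le N(x_0)$. Put
\[
\ell\coloneqq\bar u(x_0)\in(0,C],\qquad m\coloneqq\ell-\delta.
\]
We have $u(x_0)<m+\varepsilon<C$. So $D(x_0+h)\le D(x_0)$ by \eqref{eq:Drec}, and $H(x_0+h,D(x_0+h))\le H(x_0,D(x_0))$ by \eqref{eq:Hprop}. The right-hand side of \eqref{eq:diff} is therefore non-positive at $x_0$. Using $u(x_0)<m+\varepsilon$ again, we obtain
\begin{equation}\label{eq:low}
\nabla F(x_0)+\sum_z\mu_h(z)\big(u(x_0+z)-m\big)\le qm+(q+\lambda_h)\varepsilon.
\end{equation}

(ii) \emph{A block where $u$ is high.} For a finite interval $I$, let $S(I)\coloneqq\sum_{y\in I}(u(y)-\ell)$. By \eqref{eq:summable}, the set $\{y\le x_0:u(y)\ge\ell\}$ is finite and non-empty, and only finitely many intervals in $(-\infty,x_0]$ have $S\ge0$. Hence some $I=[x_1,x_2)$ maximizes $S$ among the non-empty finite intervals in $(-\infty,x_0]$, and $S(I)\ge0$.

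Removing $x_1$ from $I$ cannot increase $S$. Thus $u(x_1)\ge\ell>0$, and $N(x_1)=0$. Extending $I$ to the left cannot increase $S$ either. Thus, for $y<x_1$,
\[
w_h(x_1)-w_h(y)\le\ell(x_1-y)\le C(x_1-y),
\]
and $D(x_1)=0$. The non-negative function $N+H(\cdot,D)$ therefore vanishes at $x_1$. Consequently, the sum over $I$ of the right-hand side of \eqref{eq:diff} is non-negative.

Let $\langle\cdot\rangle$ denote the average over $I$. We have $\langle u\rangle\ge\ell$, and $\langle\nabla F\rangle\le\nabla F(x_0)$ by the convexity of $F$. Hence
\begin{equation}\label{eq:high}
q\ell\le\nabla F(x_0)+\sum_z\mu_h(z)\big\langle u(\cdot+z)-u\big\rangle.
\end{equation}
We now compare the sums in \eqref{eq:low} and \eqref{eq:high}.

(iii) \emph{Downward jumps.} Let $z<0$. We claim that
\begin{equation}\label{eq:down}
\big\langle u(\cdot+z)-u\big\rangle\le\bar u(x_0+z)-\ell\le u(x_0+z)-m.
\end{equation}
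The second inequality follows from the definition of $\delta$. If $\bar u(x_0+z)=\ell$, the first one says that $S(I+z)\le S(I)$, which holds by the choice of $I$. Otherwise $\bar u(x_0+z)<\ell\le C$. Then $u\le\bar u(x_0+z)$ on $I+z$, and the first inequality follows from $\langle u\rangle\ge\ell$.

(iv) \emph{Upward jumps.} Let $z>0$. The set $(I+z)\cap(-\infty,x_0]$ is an interval, possibly empty, so its value of $S$ is at most $S(I)$. As $m<\ell$, we get
\[
\sum_{x\in I}\big(u(x+z)-u(x)\big)=S(I+z)-S(I)\le\sum_{x\in I:\,x+z>x_0}\big(u(x+z)-m\big).
\]
For $y>x_0$, we have $u(y)\ge\bar u(y)-\delta\ge m$. Moreover, $\mu_h(y-x)\le\mu_h(y-x_0)$ for $x\in I$, by Lemma \ref{lem:approx}(1). Therefore
\begin{equation}\label{eq:up}
\begin{split}
\sum_{z>0}\mu_h(z)\big\langle u(\cdot+z)-u\big\rangle&\le\Big\langle\sum_{y>x_0}\mu_h(y-\cdot)\big(u(y)-m\big)\Big\rangle\\
&\le\sum_{z>0}\mu_h(z)\big(u(x_0+z)-m\big).
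\end{split}
\end{equation}

Together, \eqref{eq:low}--\eqref{eq:up} give $q\delta=q(\ell-m)\le(q+\lambda_h)\varepsilon$. This is false for small $\varepsilon$.
\end{proof}

Define $a_h\coloneqq\inf\{x:\nabla w_h(x)>0\}\in h\Z\cup\{-\infty\}$.

\begin{corollary}\label{cor:shape}
The function $w_h$ is constant on $(-\infty,a_h]$, and $N_h(x)=0$ for $x\ge a_h$. Moreover, $\cD_hw_h$ is non-decreasing and $\cM_hw_h$ is convex.
\end{corollary}

\begin{proof}
We keep the notation of the last proof. Lemma \ref{lem:shape} gives $u(x)>0$ for $x\ge a_h$, which proves the first sentence. If $u(x)<C$, then $u<C$ on $(-\infty,x]$, so that $D(x)=D(x+h)=0$. Together with \eqref{eq:Drec}, this shows that $\nabla D=(u-C)^+$. Hence $\nabla\cM_hw_h=u\wedge C$.
\end{proof}

Put $\widehat F_h\coloneqq F-H(\cdot,\cD_hw_h)$, and define $U^a_{h,x}$ as $U^a_x$ with $X_h$ in place of $X$. The following estimates are proved in Appendix \ref{app:estimates}.

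\begin{lemma}\label{lem:estimates}
We have $|a_h|\le M$. For $x,a\in h\Z$, $k\in h\Z\cap[0,1]$ and $t\ge0$,
\begin{gather}
w_h(x)\le\E\Big[\int_0^te^{-qs}\widehat F_h(x+X_h(s))\,\diff s+e^{-qt}w_h(x+X_h(t))\Big],\label{eq:subh}\\
qw_h(x)\le\E\widehat F_h(U^a_{h,x}(\eq)),\quad\text{with equality if }a=a_h,\label{eq:reflh}\\
w_h(x+k)-w_h(x)\le M(k+\omega(k))(1+|x|^p).\label{eq:modulus}
\end{gather}
\end{lemma}

\subsection{Existence of candidate barriers}
\begin{proposition}\label{prop:limit}
There exist $a^*\in\R$ and a continuous non-decreasing function $w:\R\to[0,\infty)$, with $w(x)\le M(1+|x|^p)$, such that the following hold for $D\coloneqq\cD w$ and $\widehat F\coloneqq F-H(\cdot,D)$.
\begin{itemize}
\item[(1)] The function $w$ is constant on $(-\infty,a^*]$ and satisfies \eqref{eq:modulus} for all $x\in\R$ and $k\in[0,1]$.
\item[(2)] For all $x,a\in\R$ and $t\ge0$,
\begin{gather}
w(x)\le\E\Big[\int_0^te^{-qs}\widehat F(x+X(s))\,\diff s+e^{-qt}w(x+X(t))\Big],\label{eq:sub}\\
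qw(x)\le\E\widehat F(U^a_x(\eq)),\quad\text{with equality if }a=a^*.\label{eq:refl}
\end{gather}
\item[(3)] The function $\cM w$ is convex, $D$ is non-decreasing, and $D(\infty)=\infty$.
\end{itemize}
\end{proposition}

\begin{proof}
Extend $w_h$ to $\R$ by linear interpolation. By Lemma \ref{lem:estimates} and the Arzel\`a--Ascoli theorem, there is a sequence $h\to0$ along which $a_h\to a^*$ and $w_h\to w$ locally uniformly. This gives (1).

Let $x_h\in h\Z$ converge to $x$. The infimum defining $\cM_hw_h(x_h)$ is attained in a bounded range of $l$, so $\cM_hw_h(x_h)\to\cM w(x)$. It follows that $\widehat F_h(x_h)\to\widehat F(x)$. By Corollary \ref{cor:shape}, it also follows that $\cM w$ is convex and $D$ is non-decreasing.

A L\'evy process has no fixed discontinuities. By Lemma \ref{lem:approx}(2), the pair $(X_h(t),\inf_{s\le t}X_h(s))$ therefore converges in law to $(X(t),\inf_{s\le t}X(s))$ for every $t$, and hence also at $\eq$. Since $w_h$ and $|\widehat F_h|$ are bounded by $M(1+|x|^p)$, Lemma \ref{lem:approx}(3) lets us pass to the limit in \eqref{eq:subh} and \eqref{eq:reflh}. This gives (2).

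Finally, suppose that $D$ is bounded. Then $\widehat F\ge F-M$. By \eqref{eq:refl} and Jensen's inequality, $qw(x)\ge F(x-M)-M$ for large $x$. On the other hand, $w(x)=\cM w(x)+D(x)\le w(0)+Cx+M$ for $x\ge0$. This contradicts \eqref{eq:Fslopes}.
\end{proof}

The function $D$ is continuous, non-decreasing and unbounded, and it vanishes on $(-\infty,a^*]$. We can thus define
\begin{equation}\label{eq:candidate}
\begin{gathered}
B^*(k)\coloneqq\max\{x:D(x)\le k\},\quad k\ge0,\qquad b^*\coloneqq B^*(0)\ge a^*,\\
\alpha^*(x)\coloneqq\min\big\{\alpha\in A:r(x,\alpha)G(D(x))-c(\alpha)=H(x,D(x))\big\}.
\end{gathered}
\end{equation}
The function $\alpha^*$ is lower semicontinuous, hence Borel, and it vanishes on $(-\infty,b^*]$. Let $\pi^*$ be the periodic-classical barrier strategy given by $(a^*,b^*,\alpha^*,B^*)$.

The best sale from any level above $b^*$ ends at $b^*$:
\begin{equation}\label{eq:target}
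D(x)=w(x)-w(b^*)-C(x-b^*),\quad x\ge b^*.
\end{equation}
Indeed, let $y$ minimize $w(y)-Cy$ over $(-\infty,x]$. Then $D(y)=0$, so $y\le b^*$. As $D(b^*)=0$, the point $b^*$ is also a minimizer.

\section{Verification}\label{sec:verification}
We first show that \eqref{eq:sub} yields a lower bound for the cost of every strategy. The lemma is stated for a general running cost, because it is used again in Appendix \ref{app:sharp}. Its proof, which does not use Assumption \ref{asm:X}(2), is given in Appendix \ref{app:verification}.

\begin{lemma}[verification lemma]\label{lem:verification}
Let $F\ge0$ be any convex function with $F(\infty)=\infty$, and define $J^\pi$ by \eqref{eq:J}. Let $w\ge0$ be continuous and non-decreasing. Suppose that $F(x)+w(x)\le M(1+|x|^p)$, and that \eqref{eq:sub} holds for all $x$ and $t$ with $\widehat F=F-H(\cdot,\cD w)$. Then $w(x)\le J^\pi(x)$ for every $x$ and every strategy $\pi$.
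\end{lemma}

We return to the function $w$ of Proposition \ref{prop:limit}.

\begin{lemma}\label{lem:attain}
For every $x\in\R$, the strategy $\pi^*$ is admissible and $J^{\pi^*}(x)\le w(x)$.
\end{lemma}

\begin{proof}
Write $T=T(1)$ and $U=U^{a^*}_x$. Under $\pi^*$, we have $Y=U$ on $[0,T)$ and $Y(T-)=U(T)$ a.s. The equality in \eqref{eq:refl} and the Markov property of $U$ give
\begin{equation}\label{eq:first}
w(x)=\E\Big[\int_0^Te^{-qt}\widehat F(U(t))\,\diff t+e^{-qT}w(U(T))\Big].
\end{equation}
An offer at $T$ is accepted exactly when $D(U(T))>K_1$. By \eqref{eq:target},
\begin{equation}\label{eq:sale}
w(U(T))=w(Y(T))+(C\nu_1+K_1)1_{\{\nu_1>0\}}+1_{O_1}\big(D(U(T))-K_1\big)^+.
\end{equation}
Since $U$, $T$, $\xi_1$ and $K_1$ are independent, the definition of $\alpha^*$ yields
\begin{align*}
\E\big[e^{-qT}1_{O_1}(D(U(T))-K_1)^+\big]&=\E\int_0^Te^{-qt}r\big(U(t),\alpha^*(U(t))\big)G(D(U(t)))\,\diff t\\
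&=\E\int_0^Te^{-qt}\big[H(U(t),D(U(t)))+c(\alpha^*(U(t)))\big]\diff t.
\end{align*}
Substituting this and \eqref{eq:sale} in \eqref{eq:first}, we obtain
\[
w(x)=\E\Big[\int_0^Te^{-qt}\big(F(Y(t))+c(\alpha(t))\big)\diff t+e^{-qT}\big((C\nu_1+K_1)1_{\{\nu_1>0\}}+w(Y(T))\big)\Big].
\]
Iterate this identity up to $T(n)$, drop the non-negative term containing $w$, and let $n\to\infty$. This gives $J^{\pi^*}(x)\le w(x)$.

In particular, $\E\int_{[0,\infty)}e^{-qt}\diff L(t)\le w(x)/C$. The other conditions for admissibility follow from $a^*\le Y\le U$, from \eqref{eq:Ubound} and Assumption \ref{asm:X}(1), and from $R=Y-x-X+L$.
\end{proof}

\begin{theorem}\label{thm:main}
Under Assumptions \ref{asm:f}--\ref{asm:r}, the periodic-classical barrier strategy $\pi^*$, with the finite barriers $a^*\le b^*$, is optimal for every initial level, and
\[
v(x)=w(x)-C_Ux+\frac{\min\tilde f-C_U\E X(1)}{q},\quad x\in\R.
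\]
Moreover:
\begin{itemize}
\item[(1)] $v$ is convex on $(-\infty,b^*]$ and has slope $-C_U$ on $(-\infty,a^*)$;
\item[(2)] $v(x)-C_Dx$ is non-increasing on $(-\infty,b^*]$ and non-decreasing on $[b^*,\infty)$;
\item[(3)] if $r(x,\alpha)$ is independent of $x$ and non-decreasing in $\alpha$, then the optimal effort $\alpha^*$ is non-decreasing in the level.
\end{itemize}
\end{theorem}

\begin{proof}
By Lemmas \ref{lem:verification} and \ref{lem:attain}, $J^{\pi^*}=w\le J^\pi$ for every $\pi$. Optimality and the formula for $v$ follow from \eqref{eq:reduction}. Statements (1) and (2) follow from Proposition \ref{prop:limit}, from $w=\cM w$ on $(-\infty,b^*]$, and from \eqref{eq:target}. In the setting of (3), the advantage $(r(\alpha)-r(\alpha'))G(D(x))-c(\alpha)+c(\alpha')$ of an effort $\alpha$ over a smaller effort $\alpha'$ is non-decreasing in $x$. Hence so is the smallest maximizer.
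\end{proof}

\section{The spectrally negative case}\label{sec:SN}
In this section, $\mu(0,\infty)=0$ and $X$ does not have monotone paths. Let $\psi(\theta)\coloneqq\log\E e^{\theta X(1)}$, and let $\Phi_s$ be the positive root of $\psi(\theta)=s$, for $s>0$. The scale function $W=W^{(q)}$ vanishes on $(-\infty,0)$, is continuous and increasing on $[0,\infty)$, and has Laplace transform $1/(\psi(\theta)-q)$ for $\theta>\Phi_q$. The function $e^{-\Phi_qx}W(x)$ has a finite positive limit as $x\to\infty$; see \cite{KKR}. Put $Z(x)\coloneqq1+q\int_0^xW(y)\,\diff y$.

By Pistorius \cite[Theorem 1]{Pistorius}, with the upper killing level sent to infinity, every measurable $\varphi$ of polynomial growth satisfies
\begin{equation}\label{eq:resolvent}
\E\varphi(U^a_x(\eq))=\int_a^\infty\big[\Phi_qe^{-\Phi_q(y-a)}Z(x-a)-qW(x-y)\big]\varphi(y)\,\diff y.
\end{equation}

For $a\in\R$, consider the Volterra equation
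\begin{equation}\label{eq:volterra}
w^a(x)=\frac{F(a)}{q}+\int_{-\infty}^xW(x-y)\big[F(a)-F(y\vee a)+H(y,\cD w^a(y))\big]\diff y
\end{equation}
for a continuous function $w^a$ that is constant on $(-\infty,a]$. The bracket vanishes for $y\le a$. By \eqref{eq:Hprop},
\[
|H(y,\cD\varphi(y))-H(y,\cD\tilde\varphi(y))|\le2\bar r\sup_{z\le y}|\varphi(z)-\tilde\varphi(z)|.
\]
Hence \eqref{eq:volterra} has a unique solution on every left half-line, and the Picard iterates started from the constant $F(a)/q$ converge to it locally uniformly.

Let $\bar a$ be the smallest minimizer of $F$, and define
\[
Q_a(x)\coloneqq-\int_a^\infty W(x-y)\tilde f'(y)\,\diff y,\qquad\beta(a)\coloneqq\inf\{x:Q_a(x)>C\}.
\]
The function $Q_a$ is continuous and vanishes on $(-\infty,a]$. Neither $Q_a$ nor $\beta$ depends on the selling mechanism.

\begin{theorem}\label{thm:SN}
Let $X$ be spectrally negative without monotone paths, and let Assumptions \ref{asm:f}--\ref{asm:r} hold.
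\begin{itemize}
\item[(1)] We have $w=w^{a^*}$ and $a^*=\max\{a\le\bar a:w^a\text{ is bounded below}\}<\bar a$. As $x\to\infty$, $w^a(x)$ tends exponentially fast to $+\infty$ if $a<a^*$, and to $-\infty$ if $a^*<a\le\bar a$.
\item[(2)] We have $b^*=\beta(a^*)>a^*$, and $w'=Q_{a^*}$ on $(-\infty,b^*)$.
\item[(3)] If two selling mechanisms have functions $H_1\le H_2$ in \eqref{eq:H}, then their barriers satisfy $a_1^*\le a_2^*$ and $b_1^*\le b_2^*$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $\Psi(a)\coloneqq\Phi_q\int_0^\infty e^{-\Phi_qy}\widehat F(a+y)\,\diff y$. Apply \eqref{eq:refl} and \eqref{eq:resolvent} with $x\le a\wedge a^*$. This gives $qw(a^*)\le\Psi(a)$ for all $a$, with equality at $a^*$. The function $\Psi$ is differentiable, with $\Psi'=\Phi_q(\Psi-\widehat F)$. Hence
\[
qw(a^*)=\Psi(a^*)=\widehat F(a^*)=F(a^*).
\]
The equality in \eqref{eq:refl} now reads $w(x)=Z(x-a^*)F(a^*)/q-\int_{a^*}^\infty W(x-y)\widehat F(y)\,\diff y$. This is \eqref{eq:volterra} with $a=a^*$, so $w=w^{a^*}$.

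(ii) Without the term $H$, the right-hand side of \eqref{eq:volterra} equals $\varphi_a(x)\coloneqq F(a)/q+\int_a^xQ_a(y)\,\diff y$. On $(-\infty,b^*)$ we have $D=0$, so $w=\varphi_{a^*}$ and $Q_{a^*}=w'\le C$ there. Thus $b^*\le\beta(a^*)$. Conversely, $\cD\varphi_{a^*}=0$ to the left of $\beta(a^*)$, so $\varphi_{a^*}$ solves \eqref{eq:volterra} there. By uniqueness, $D=0$ there, and $b^*\ge\beta(a^*)$. By continuity, $Q_{a^*}(b^*)=C>0$. Hence $a^*<b^*$, and $\tilde f'$ is negative somewhere in $(a^*,b^*)$, so that $a^*<\bar a$. This proves (2).

(iii) Let $a\le a'\le\bar a$. Let $\widetilde H\le H$ belong to a second mechanism, with solutions $\widetilde w^{a'}$ of \eqref{eq:volterra}. Let $\varphi^{(n)}$ and $\tilde\varphi^{(n)}$ be the Picard iterates for $w^a$ and $\widetilde w^{a'}$. Suppose that $\varphi^{(n)}-\tilde\varphi^{(n)}$ is non-decreasing, as it is for $n=0$. Then $\cD\varphi^{(n)}\ge\cD\tilde\varphi^{(n)}$. The difference of the two brackets in \eqref{eq:volterra} is therefore at least $(F(a)-F(a'))1_{\{y>a'\}}\ge0$. Since $W$ is non-decreasing, so is $\varphi^{(n+1)}-\tilde\varphi^{(n+1)}$. In the limit,
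\begin{equation}\label{eq:order}
w^a(x)-\widetilde w^{a'}(x)\ge\frac{F(a)-F(a')}{q}\,Z(x-a').
\end{equation}
Take $\widetilde H=H$. The function $F$ is strictly decreasing on $(-\infty,\bar a]$, $Z$ grows exponentially, and $w^{a^*}=w$ is non-negative and of polynomial growth. This proves (1).

For (3), take $H=H_2$, $\widetilde H=H_1$ and $a=a'=a_1^*$ in \eqref{eq:order}. The solution for $H_2$ is then bounded below, so $a_1^*\le a_2^*$ by (1). For $a\le\bar a$, $Q_a(x)$ is non-increasing in $a$. Hence $\beta$ is non-decreasing on $(-\infty,\bar a]$, and $b_1^*\le b_2^*$.
\end{proof}

By (1), $a^*$ can be located by bisection. By (3), faster arrivals, cheaper search and smaller charges can only raise the two barriers. For a constant rate and a constant charge, the barriers satisfy explicit equations.

\begin{corollary}\label{cor:fixed}
In the setting of Theorem \ref{thm:SN}, let $A=\{0\}$, and let $r>0$ and $K\ge0$ be constants. Then $(a,b,B)=(a^*,b^*,B^*(K))$ satisfies
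\begin{gather*}
Q_a(b)=C,\qquad\int_b^B\big(Q_a(y)-C\big)\diff y=K,\\
\int_a^\infty e^{-\Phi_{q+r}y}\tilde f'(y)\,\diff y+r\int_a^Be^{-\Phi_{q+r}y}Q_a(y)\,\diff y+\frac{rC}{\Phi_{q+r}}e^{-\Phi_{q+r}B}=0.
\end{gather*}
\end{corollary}

\begin{proof}
Here $\omega=0$, so $w$ is locally Lipschitz and $w'$ has polynomial growth, by Proposition \ref{prop:limit}(1). Also $H(y,D(y))=r(D(y)-K)^+$. Differentiating \eqref{eq:volterra} and using \eqref{eq:target}, we get
\[
w'(x)=-\int_a^xW(x-y)\big[\tilde f'(y)-r(w'(y)-C)1_{\{y>B\}}\big]\diff y,\quad x>a.
\]
Thus $w'=Q_a$ on $(a,B)$, and the second equation is $D(B)=K$. The first was obtained in the proof of Theorem \ref{thm:SN}. For the third, multiply the last display by $re^{-\Phi_{q+r}x}$, integrate over $(a,\infty)$, and use $\int_0^\infty e^{-\Phi_{q+r}x}W(x)\,\diff x=1/r$.
\end{proof}

For $K=0$ we have $B=b$, and these equations are equivalent to the condition $\Gamma(a,b)=\gamma(a,b)=0$ that selects the barriers in \cite{YZ}.

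\appendix

\section{Necessity of Assumptions \ref{asm:X}(2) and \ref{asm:r}}\label{app:sharp}
In this appendix, $X$ is any L\'evy process with $\E|X(1)|<\infty$, and $A=\{0\}$. A strategy \emph{reflects at} $a\in[-\infty,\infty)$ if
\[
R(t)=\sup_{s\le t}\big(a-x-X(s)+L(s)\big)^+,\quad t\ge0.
\]
Its sales are arbitrary. Such a strategy satisfies $Y(0)=x\vee a$ and $a\le Y\le U^a_x$. We call $a$ an \emph{optimal lower barrier} if, for every $x$, some optimal strategy reflects at $a$. If there is no optimal lower barrier, then no periodic-classical barrier strategy is optimal for all initial levels.

\begin{theorem}\label{thm:jumps}
Suppose that $\E|X(1)|<\infty$ and that Assumption \ref{asm:X}(2) fails. Then there are $q$, $C_U$, $C_D$, a function $f$ satisfying Assumption \ref{asm:f} with $p=1$, a constant rate and a constant charge for which there is no optimal lower barrier.
\end{theorem}

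\begin{proof}
(i) \emph{The data.} For $\theta\in(0,1)$ and $z_0>0$, put
\[
g(x)\coloneqq\theta x^++(1-\theta)(x^+\wedge z_0),\qquad\Theta(y)\coloneqq\int g(y+z)\,\mu(\diff z),\quad y<0.
\]
The function $\Theta$ is finite, continuous and non-decreasing. Suppose that it is convex for all $\theta$ and $z_0$. Letting $\theta\to0$ shows that $\int_{-y}^{z_0-y}\mu(s,\infty)\,\diff s$ is convex in $y<0$. Dividing by $z_0$ and letting $z_0\to0$ shows that $\mu(s,\infty)$ is convex in $s>0$. This is Assumption \ref{asm:X}(2). We can therefore fix $\theta$ and $z_0$ for which $\Theta$ is not convex.

Choose $x_1<x_4<0$ such that $\Theta$ exceeds its chord somewhere in $(x_1,x_4)$. The slope $\kappa$ of this chord is positive, because $\Theta$ is non-decreasing. Let $x_2$ maximize $\Theta(y)-\kappa y$ over $[x_1,x_4]$. Let $x_3$ be the first point after $x_2$ at which this function equals the mean of its values at $x_1$ and $x_2$. With $k(y)\coloneqq\kappa(x_3-y)^+$ and $\Xi\coloneqq k+\Theta$, we have
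\begin{equation}\label{eq:Xi}
\Xi(x_1)<\Xi(x_3)=\min_{[x_2,x_3]}\Xi<\Xi(x_2).
\end{equation}
Take $C_U=0$ and $C_D=C\in(0,\theta)$. Put $\rho\coloneqq(1-\theta)/(\theta-C)$ and
\[
K\coloneqq(1-C)z_0,\qquad r\equiv\bar r\coloneqq\rho q,\qquad f(x)\coloneqq k(x)+qx^+.
\]
Then $f$ satisfies Assumption \ref{asm:f}, and $F=f$. We let $q\to\infty$.

(ii) \emph{The problem with running cost $qx^+$.} Let $J_0^\pi$ be the cost \eqref{eq:J} with $qx^+$ in place of $F$. Put $\mathcal N\varphi\coloneqq\min\{\varphi,\cM\varphi+K\}=\varphi-(\cD\varphi-K)^+$. With $T=T(1)$ and $\eta\coloneqq X(\mathbf e_{q+r})$, define
\begin{align*}
\mathcal T\varphi(x)&\coloneqq\E\Big[\int_0^Te^{-qt}q(x+X(t))^+\diff t+e^{-qT}\mathcal N\varphi(x+X(T))\Big]\\
&=\frac{\E\big[(x+\eta)^++\rho\,\mathcal N\varphi(x+\eta)\big]}{1+\rho}.
\end{align*}
Since $\cM g(x)=Cx^+$, a direct check gives
\begin{equation}\label{eq:static}
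(1+\rho)g(x)=x^++\rho\,\mathcal Ng(x).
\end{equation}
Thus $\mathcal Tg(x)=\E g(x+\eta)$, and $\|\mathcal Tg-g\|_\infty\le\E|\eta|$. The map $\mathcal T$ is a contraction, with constant $\rho/(1+\rho)$, on the continuous, non-negative, non-decreasing functions at bounded distance from $g$. Its fixed point $g_q$ satisfies
\begin{equation}\label{eq:gq}
\|g_q-g\|_\infty\le(1+\rho)\E|\eta|\to0.
\end{equation}
By the resolvent equation,
\[
g_q(x)=\E\chi_q(x+X(\eq)),\qquad\text{where }\chi_q(x)\coloneqq x^+-\rho\big(\cD g_q(x)-K\big)^+.
\]
By the Markov property, $g_q$ satisfies \eqref{eq:sub}, with equality, for the running cost $qx^+$. Lemma \ref{lem:verification} gives $g_q\le J^\pi_0$ for every $\pi$.

Let $\pi_0$ be the strategy that never buys and, at each offer with $\cD g_q>K$, sells the smallest amount attaining $\cM g_q$. Iterating $g_q=\mathcal Tg_q$ gives $J_0^{\pi_0}\le g_q$. In particular, $\E L(\eq)\le g_q(x)/C$ under $\pi_0$, and $\pi_0$ is admissible. As $k$ is $\kappa$-Lipschitz, we obtain
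\begin{equation}\label{eq:upper}
qg_q(x)\le qv(x)\le qg_q(x)+k(x)+\kappa\big(\E|X(\eq)|+g_q(x)/C\big).
\end{equation}
If $\pi$ reflects at $a$, then $J^\pi_0(x)\ge g_q(x\vee a)$ and $k(Y)\ge k(U^a_x)$. By \eqref{eq:Ubound},
\begin{equation}\label{eq:lower}
qv^\pi(x)\ge qg_q(x\vee a)+k(x\vee a)-2\kappa\,\E\sup_{s\le\eq}|X(s)|.
\end{equation}

(iii) \emph{We have $qg_q(y)\to\Theta(y)$ for $y<0$.} Let $\varphi$ be a smooth function that vanishes near $y$ and has bounded first and second derivatives. Then $\cL\varphi$ is bounded and continuous, and Dynkin's formula gives
\begin{equation}\label{eq:smalltime}
q\E\varphi(y+X(\eq))=\E\cL\varphi(y+X(\eq))\to\int\varphi(y+z)\,\mu(\diff z).
\end{equation}
By \eqref{eq:static} and \eqref{eq:gq}, $\chi_q\to g$ uniformly. For large $q$, we have $\cD g_q<K$ on $(-\infty,0]$, so $\chi_q$ vanishes there. Given $\varepsilon>0$, let $\chi$ be a mollification of $g$ that vanishes on $(-\infty,0]$ and satisfies $|\chi-g|\le\varepsilon$. Let $\zeta$ be smooth with $1_{[0,\infty)}\le\zeta\le1_{(y/2,\infty)}$. Then $|\chi_q-\chi|\le2\varepsilon\zeta$ for large $q$. Applying \eqref{eq:smalltime} to $\chi$ and $\zeta$, we get
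\[
\limsup_{q\to\infty}|qg_q(y)-\Theta(y)|\le3\varepsilon\,\mu(|y|/2,\infty).
\]
This proves the claim. The convergence is uniform on $[x_2,x_3]$, because $g_q$ is monotone and $\Theta$ is continuous.

(iv) \emph{Conclusion.} By \eqref{eq:upper} and (iii), $qv(y)\le\Xi(y)+o(1)$ for $y<0$. Let $\pi$ reflect at $a$. The error terms below do not depend on $a$ or $\pi$.

If $a\le x_2$, then $qv^\pi(x_2)\ge\Xi(x_2)-o(1)$ by \eqref{eq:lower}. Since purchases are free, $qv(x_2)\le qv(x_3)\le\Xi(x_3)+o(1)$.

If $a>x_2$, note that $qg_q+k$ is non-decreasing on $[x_3,\infty)$. So \eqref{eq:lower} gives $qv^\pi(x_1)\ge\min_{[x_2,x_3]}\Xi-o(1)$, whereas $qv(x_1)\le\Xi(x_1)+o(1)$.

By \eqref{eq:Xi}, there is no optimal lower barrier once $q$ is large.
\end{proof}

\begin{remark}\label{rem:nonconvex}
Step (ii) is valid for every integrable $X$ and any choice of $\theta$, $z_0$, $\kappa>0$ and $x_3<0$. By \eqref{eq:gq} and \eqref{eq:upper}, $v$ converges pointwise to the non-convex function $g$. So for every process covered by Theorem \ref{thm:main}, there are data satisfying its assumptions for which the value function is not convex.
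\end{remark}

\begin{theorem}\label{thm:rate}
Suppose that $\E|X(1)|<\infty$, that $K=0$, and that the rate $r(x)=r(x,0)$ is not non-increasing. Then there are $q$, $C_U$, $C_D$ and a function $f$ satisfying Assumption \ref{asm:f} with $p=1$ for which there is no optimal lower barrier.
\end{theorem}

\begin{proof}
Choose $x_1<x_2$ with $r(x_1)<r(x_2)$. Let $\tau_x$ be the time of the first offer for the uncontrolled process $x+X$, and put $\vartheta(x)\coloneqq\E\int_0^{\tau_x}e^{-qt}\diff t=(1-\E e^{-q\tau_x})/q$. As $q\to\infty$,
\[
q\E e^{-q\tau_x}=\E\int_0^\infty qe^{-qt}r(x+X(t))e^{-\int_0^tr(x+X(s))\diff s}\,\diff t\to r(x).
\]
We can thus fix $q$ with $\vartheta(x_2)<\vartheta(x_1)$. Take $C_U=0$ and $0<C_D<\min\{1/q,\vartheta(x_1)-\vartheta(x_2)\}$. Let $f(x)=|x+n|$, and let $n\to\infty$.

A strategy that reflects at $a\ge-n/2$ costs at least $n/(2q)$. From $x=-n$, doing nothing costs $\E|X(\eq)|/q$. So such an $a$ is not an optimal lower barrier for large $n$.

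Now let $\pi$ start from $x_1$ and reflect at $a<-n/2$. It makes no trade until $\tau_{x_1}$ or until $x_1+X$ falls below $-n/2$, whichever comes first. Hence $v^\pi(x_1)\ge n\vartheta(x_1)-o(n)$, uniformly in $a$ and $\pi$. Compare it with the strategy that buys up to $x_2$ at time zero, sells $n$ units at the first offer, and does nothing else. This costs at most $n(\vartheta(x_2)+C_D)+O(1)$, which is smaller for large $n$.
\end{proof}

Both theorems concern optimality for all data. They do not exclude that a barrier strategy is optimal for particular costs or mechanisms when the assumptions fail.

\section{Proofs}\label{app:proofs}
\subsection{Proof of Lemma \ref{lem:approx}}\label{app:approx}
Let $[z]_h$ be $z$ rounded towards zero to a point of $h\Z$. Since $1/h$ is an integer, $|[z]_h|<1$ if and only if $|z|<1$. For $z\in h\Z\setminus\{0\}$, put $\mu_h^0(z)\coloneqq\mu\{y:[y]_h=z\}$. Let
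\[
\gamma_h\coloneqq\gamma-\int_{\{h\le|z|<1\}}[z]_h\,\mu(\diff z),\qquad\mu_h(\pm h)\coloneqq\mu^0_h(\pm h)+\frac{\sigma^2}{2h^2}+\frac{\gamma_h^\pm}{h},
\]
and let $\mu_h(z)\coloneqq\mu_h^0(z)$ for $|z|>h$. For $j\ge1$, we have $\mu^0_h(jh)=\mu[jh,(j+1)h)$. So (1) follows from Assumption \ref{asm:X}(2).

Since $h|z|1_{\{|z|\ge h\}}\le z^2$, dominated convergence gives $h\gamma_h\to0$. For fixed $\theta\in\R$, the characteristic exponent $\sum_z\mu_h(z)(e^{i\theta z}-1)$ equals
\[
i\theta\gamma+\sigma^2\frac{\cos(\theta h)-1}{h^2}+\int\big(e^{i\theta[z]_h}-1-i\theta[z]_h1_{\{|z|<1\}}\big)\mu(\diff z)+O(h|\gamma_h|).
\]
By dominated convergence, it tends to the characteristic exponent of $X$. For L\'evy processes, convergence in law at time $1$ implies convergence in law in the Skorokhod space \cite[Corollary VII.3.6]{JS}. This proves (2).

Write $X_h(t)=\gamma t+X_h'(t)+X_h''(t)$, where $X''_h$ is the sum of the jumps of absolute size at least $1$. The variable $\sup_{s\le t}|X_h''(s)|$ is stochastically dominated by $\sum_{s\le t}|\Delta X(s)|1_{\{|\Delta X(s)|\ge1\}}$, whose $p$-th moment is at most $M(1+t^p)$. The process $X'_h$ is a centered L\'evy process with jumps bounded by $1$, and its variance at time $1$ is bounded in $h$. All its cumulants at time $t$ are therefore bounded by $Mt$. Fix an integer $j>p/2$. By Doob's inequality, $\E\sup_{s\le t}|X_h'(s)|^{2j}\le M(1+t^j)$. These two bounds give (3).

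\subsection{Proof of Lemma \ref{lem:estimates}}\label{app:estimates}
The chains below have bounded jump rates and finite $p$-th moments, which grow at most polynomially in time. So Dynkin's formula applies to $w_h$. Inequality \eqref{eq:subh} follows from $N_h\ge0$.

For $a\in h\Z\cup\{-\infty\}$, the chain $U^a_{h,x}$ starts from $x\vee a$ and has generator
\[
\cL^a_h\varphi(y)=\sum_z\mu_h(z)\big(\varphi((y+z)\vee a)-\varphi(y)\big),\quad y\ge a.
\]
As $w_h$ is non-decreasing, $w_h(x)\le w_h(x\vee a)$ and $(\cL_h^a-q)w_h+\widehat F_h\ge N_h\ge0$. By Corollary \ref{cor:shape}, these are equalities when $a=a_h$. This proves \eqref{eq:reflh}.

Since $H(\cdot,\cD_hw_h)\le\bar rw_h$, we have $(\cL_h^{a_h}-q-\bar r)w_h+F\le0$ at all points $x\ge a_h$. By Lemma \ref{lem:approx}(3), there is $M_1$ such that $\mathbb P(2\sup_{s\le1}|X_h(s)|\le M_1)\ge1/2$ for all $h$. By \eqref{eq:Ubound}, for $x\ge a_h$,
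\[
w_h(x)\ge\E\int_0^1e^{-(q+\bar r)t}F(U_{h,x}^{a_h}(t))\,\diff t\ge\frac{e^{-(q+\bar r)}}{2}\min_{|y-x|\le M_1}F(y).
\]
If $a_h\le0$, apply this to the lattice points $x$ with $a_h\le x\le0$. If $a_h>0$, apply it to $x=a_h$, where $w_h(a_h)=w_h(0)$. In both cases, $w_h(x)\le w_h(0)\le M$. As $F(\pm\infty)=\infty$, we conclude that $|a_h|\le M$.

Finally, put $U=U^{a_h}_{h,x}(\eq)$ and note that $U^{a_h+k}_{h,x+k}(\eq)=U+k$. By \eqref{eq:reflh},
\[
q\big(w_h(x+k)-w_h(x)\big)\le\E\big[\widehat F_h(U+k)-\widehat F_h(U)\big].
\]
The function $\cD_hw_h$ is non-decreasing and at most $w_h$. So \eqref{eq:Hprop} and the convexity and growth of $F$ give
\[
\widehat F_h(y+k)-\widehat F_h(y)\le F(y+k)-F(y)+\omega(k)w_h(y)\le M(k+\omega(k))(1+|y|^p).
\]
Since $\E|U|^p\le M(1+|x|^p)$, this proves \eqref{eq:modulus}.

\subsection{Proof of Lemma \ref{lem:verification}}\label{app:verification}
Fix $x$ and a strategy $\pi$ with $J^\pi(x)<\infty$.

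(i) \emph{Truncation of the strategy.} Choose $n\ge x$ such that $F$ is non-decreasing on $[n,\infty)$, and write $U\coloneqq U^n_x=x+X+R^n$. Then
\[
Y\wedge U=x+X+V,\qquad\text{where }V\coloneqq\min\{R-L,R^n\}.
\]
The process $V$ is non-decreasing between the times $T(i)$, and $\nu_i'\coloneqq(\Delta V(T(i)))^-\le\nu_i$. By Assumption \ref{asm:r}, every offer made to $Y$ is also made to $Y\wedge U$ under the same effort. Hence $Y\wedge U$ is the controlled process of a strategy with effort $\alpha$ and sales $\nu_i'$. Since $U\ge n$, we have $F(Y\wedge U)\le F(Y)$, so this strategy costs no more than $\pi$. We may therefore assume that $Y\le U$.

(ii) \emph{Smoothing.} Let $\varrho$ be a smooth probability density supported in $[0,1]$. For $0<\varepsilon\le1$, write $\varphi_\varepsilon(y)\coloneqq\int\varphi(y+\varepsilon s)\varrho(s)\,\diff s$. The function $w_\varepsilon$ is smooth and non-decreasing, and it and its derivatives are $O(1+|y|^p)$. By Assumption \ref{asm:X}(1), $\cL w_\varepsilon$ is continuous and $O(1+|y|^p)$. Inequality \eqref{eq:sub} also holds for $w_\varepsilon$ and $\widehat F_\varepsilon$. Applying Dynkin's formula, dividing by $t$ and letting $t\to0$, we get
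\begin{equation}\label{eq:smooth}
(\cL-q)w_\varepsilon+\widehat F_\varepsilon\ge0\quad\text{on }\R.
\end{equation}
The monotonicity of $w$, the convexity of $F$ and the bound $H(\cdot,\cD w)\le\bar rw$ give, uniformly in $\varepsilon$,
\begin{equation}\label{eq:domination}
w_\varepsilon(y)\le M(1+(y^+)^p),\qquad|\widehat F_\varepsilon(y)|\le F(y)+M(1+(y^+)^p).
\end{equation}

(iii) \emph{It\^o's formula.} Apply It\^o's formula to $e^{-qt}w_\varepsilon(Y(t))$. Almost surely, $X$ does not jump at any $T(i)$. All terms produced by $R$ are non-negative, because $w_\varepsilon$ is non-decreasing. Put $Y_i\coloneqq Y(T(i)-)$, and let $(\tau_j)$ localize the local martingale part. By \eqref{eq:smooth},
\begin{multline*}
w_\varepsilon(x)\le\E\bigg[\int_0^{t\wedge\tau_j}e^{-qs}\widehat F_\varepsilon(Y(s))\,\diff s+\sum_{T(i)\le t\wedge\tau_j}e^{-qT(i)}\big(w_\varepsilon(Y_i)-w_\varepsilon(Y_i-\nu_i)\big)\\
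+e^{-q(t\wedge\tau_j)}w_\varepsilon(Y(t\wedge\tau_j))\bigg].
\end{multline*}
We have $Y\le U$, and $\E\sup_{s\le t}|U(s)|^p$ grows at most polynomially in $t$. By \eqref{eq:domination} and $J^\pi(x)<\infty$, we may let $j\to\infty$, then $t\to\infty$, and then $\varepsilon\to0$. This gives
\begin{equation}\label{eq:almost}
w(x)\le\E\bigg[\int_0^\infty e^{-qs}\widehat F(Y(s))\,\diff s+\sum_{i\ge1}e^{-qT(i)}\big(w(Y_i)-w(Y_i-\nu_i)\big)\bigg].
\end{equation}
Since $\nu_i=0$ outside $O_i$, the definition of $\cD$ gives
\[
w(Y_i)-w(Y_i-\nu_i)\le(C\nu_i+K_i)1_{\{\nu_i>0\}}+1_{O_i}\big(\cD w(Y_i)-K_i\big)^+.
\]
By the compensation formula and \eqref{eq:H},
\begin{align*}
\E\sum_{i\ge1}e^{-qT(i)}1_{O_i}\big(\cD w(Y_i)-K_i\big)^+&=\E\int_0^\infty e^{-qs}r(Y(s),\alpha(s))G(\cD w(Y(s)))\,\diff s\\
&\le\E\int_0^\infty e^{-qs}\big[H(Y(s),\cD w(Y(s)))+c(\alpha(s))\big]\diff s.
\end{align*}
Substituting these two bounds in \eqref{eq:almost}, we obtain $w(x)\le J^\pi(x)$.

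\end{document}
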